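# Tolerance Exponents of the Stabilizing Controls of Aloha

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under worst-case service rates, the contention probabilities (controls) that stabilize a given Aloha rate vector form a convex set. We ask how much more room for error the true protocol leaves. Fix a positive control whose entries sum to one, and load the users at a fraction $1-\epsilon$ of their saturated throughputs, with independent Bernoulli, Poisson or geometric arrivals. The tolerance is the radius of the largest ball of stabilizing controls centered at that control. Worst-case analysis guarantees order $\epsilon$, and treating the queues as independent suggests order $\sqrt\epsilon$. We show that for three or more users the truth is separated from both by a power of $\epsilon$. We determine the tolerance up to constant factors for three users at every such control, and for any larger number of users near the uniform control. At the uniform control the exponent is an explicit transcendental number, about $0.680$ for three Bernoulli users.

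## I. Introduction

This paper concerns the accuracy with which the contention probabilities of finite-user slotted Aloha must be set near capacity. In each slot, user $i\in[n]$ transmits with probability $p_i$ if its queue is non-empty, and a packet departs if it is the only one transmitted. New packets then join the queues. Arrivals are independent across users and slots, with mean $x_i$ at user $i$. Throughout they are all Bernoulli, all Poisson, or all geometric on $\{0,1,\dots\}$, so their variance $v(x_i)$ is $x_i(1-x_i)$, $x_i$ or $x_i(1+x_i)$.

Let $\mathcal P_A(\mathbf x)$ be the set of controls $\mathbf p$ for which the queue lengths are positive recurrent. Xie and Weber [1] (see also [2]) studied the inner bound
$$\mathcal P(\mathbf x)=\Big\{\mathbf p\in[0,1]^n: x_i\le p_i\prod_{j\ne i}(1-p_j),\ i\in[n]\Big\}$$
and proved that it is convex. It is non-empty on the usual throughput region $\Lambda$. The true set is explicit for $n=2$ by the work of Tsybakov and Mikhailov [3]. For larger $n$, Rao and Ephremides [4] gave bounds using dominant systems, and Szpankowski [5] expressed stability through joint emptiness probabilities, which are unknown in general. Bordenave, McDonald and Proutière [6] showed that treating the queues as independent is accurate as $n\to\infty$. Yang and Dai [7] computed operating regions of controls in multi-receiver networks from fixed-point equations with a similar product structure.

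Fix $\mathbf p^*$ with positive entries summing to one, and put
$$w_i=1-p_i^*,\qquad r_i=p_i^*/w_i,\qquad \rho=\prod_iw_i,\qquad \mu_i=\rho r_i .$$
Then $\boldsymbol\mu$ lies on the boundary of $\Lambda$, and $\mathbf p^*$ is the control associated with it [1]. Writing $\mathcal B$ for a Euclidean ball, we study the *tolerance*
$$\boxed{\Delta(\epsilon)\equiv\sup\big\{\delta:\ \mathcal B(\mathbf p^*,\delta)\subseteq\mathcal P_A((1-\epsilon)\boldsymbol\mu)\big\}.}$$
The operational question is this: *if the administrator gives up a fraction $\epsilon$ of the throughput, how large an error in the control is harmless?*

With $\mathcal P$ in place of $\mathcal P_A$ the answer has order $\epsilon$, since each constraint has slack $\epsilon\mu_i$ and a non-zero gradient. The true protocol does better, because a user who contends too often empties its queue and returns the excess to the others. For $n=2$ this gives order $\sqrt\epsilon$. To our knowledge the order of $\Delta$ has not been determined for any $n\ge3$. We find that it is governed by the slots in which at least two queues are empty, and that these can be far more frequent than independence predicts.

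Our proofs use test functions, two of which come from the theory of reflected processes. The wedge exponent and its harmonic function are due to Varadhan and Williams [8], and were applied to passage times of zero-drift walks in a quadrant in [9], [10]. The quadratic form in §V, and the idea of controlling an edge of an orthant through the corners of larger groups of coordinates, follow Bruggeman and Sarantsev [11]. Here we need sharp stationary estimates in every dimension as the drift vanishes, and the largest groups are handled by a cubic form.

In §II we state the main result. In §III we relate stability to simultaneously empty queues. Next, §IV converts test functions into bounds on $\Delta$, and §V constructs those functions. We conclude in §VI.

## II. The tolerance exponent

Assume $n\ge3$ unless stated otherwise. The parameters $\epsilon,\delta$ are always sufficiently small. Positive constants $c,C$ may depend on $\mathbf p^*$, the arrival family and fixed auxiliary choices, but not on $\epsilon$, $\delta$ or the queue lengths. The symbol $\asymp$ denotes equality up to such constant factors.

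Put $\sigma_i^2=\mu_i(1-\mu_i)+v(\mu_i)$. For a pair $i\ne j$, let $k_j=r_i\sigma_j/\sigma_i$ and $k_i=r_j\sigma_i/\sigma_j$, and define
$$\cos\xi=\frac{\mu_i\mu_j}{\sigma_i\sigma_j},\qquad \theta_l=\arctan\frac{k_l-\cos\xi}{\sin\xi}\quad(l=i,j),\qquad \alpha_{ij}=\frac{\theta_i+\theta_j}{\xi}. \tag{1}$$

**Lemma 1.** *The angles $\xi,\theta_i,\theta_j$ lie in $(0,\pi/2)$, and $0<\alpha_{ij}<1$.*

*Proof.* Since $\mu_j+\rho\le1$, we have $\sigma_j^2>\rho\mu_j$. Equivalently, $k_j>\mu_i\mu_j/(\sigma_i\sigma_j)$, and the same holds for $k_i$. Also $k_ik_j=r_ir_j<1$, because $p_i^*+p_j^*<1$. This proves the first claim. Substituting $k_l=\cos(\xi-\theta_l)/\cos\theta_l$ into $k_ik_j<1$ gives $\sin\xi\,\sin(\xi-\theta_i-\theta_j)>0$, which proves the second. ∎

Set $\alpha=\max_{i\ne j}\alpha_{ij}$. The following is our main result.

**Proposition 1.** *Let $n\ge3$, let the arrivals be as in §I, and let $\mathbf p^*$ be a positive probability vector.*

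*(i) There is $\beta\in[\alpha,1)$ such that*
$$c\,\epsilon^{1/(2-\beta)}\le\Delta(\epsilon)\le C\,\epsilon^{1/(2-\alpha)} .$$

*(ii) If $n=3$, or if $n\ge4$ and $\mathbf p^*$ lies in a sufficiently small neighborhood of $\mathbf 1/n$, then*
$$\Delta(\epsilon)\asymp\epsilon^{1/(2-\alpha)} .$$

*(iii) Let $n\ge4$ and $a\in(0,1)$. If $\mathbf p^*$ is close enough to $(\frac1{n-1},\dots,\frac1{n-1},0)$, then $\Delta(\epsilon)\le C\epsilon^{1/(2-a)}$. Moreover $\alpha$ stays bounded away from $1$ near that point, so the formula in (ii) cannot hold for all $\mathbf p^*$.*

The proof is completed in §V. At $\mathbf p^*=\mathbf 1/n$ we have $\boldsymbol\mu=m\mathbf 1$ with $m=\frac1n(1-\frac1n)^{n-1}$, the all-rates-equal point of [1]. Put $\gamma=m^2/(m+v(m))$, which is $m/(2-m)$, $m/2$ or $m/(2+m)$ for the three families. Then
$$\alpha=\frac{2\theta}{\xi},\qquad \cos\xi=\frac{\gamma}{1-\gamma},\qquad \tan\theta=\frac{1-n\gamma}{(n-1)\sqrt{1-2\gamma}} . \tag{2}$$
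For Bernoulli arrivals this gives the following exponents.

| $n$ | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $1/(2-\alpha)$ | 0.680 | 0.608 | 0.577 | 0.531 | $\to1/2$ |

The exponent depends on the arrival law: for three Poisson users it is about $0.683$.

**Proposition 2.** *At $\mathbf p^*=\mathbf 1/n$, the exponent $1/(2-\alpha)$ is transcendental for every $n\ge3$ and each of the three arrival families.*

*Proof.* Let $k=n-1$. The number $y=2\cos\xi$ is respectively
$$\frac{k^k}{n^n-k^k},\qquad\frac{2k^k}{2n^n-k^k},\qquad\frac{k^k}{n^n}.$$
In each case some prime $\ell\nmid k$ has $\operatorname{ord}_\ell y<0$. In the second case take an odd prime factor of the denominator, which exceeds $2$ and is not divisible by $4$. By (1),
$$y'\equiv2\cos2\theta=\frac{4-y^2}{1+k^{-2}-y/k}-2,$$
so $\operatorname{ord}_\ell y'=\operatorname{ord}_\ell y$.

Suppose $\alpha=s/t$ with positive integers $s,t$. Then $P_t(y')=P_s(y)$, where $P_s$ is the monic integer polynomial of degree $s$ with $P_s(2\cos\phi)=2\cos s\phi$. Comparing orders at $\ell$ gives $s=t$, contrary to Lemma 1. Hence $\alpha$ is irrational.

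The Gelfond–Schneider theorem says that every value of $\omega^\alpha$ is transcendental when $\omega\ne0,1$ is algebraic and $\alpha$ is an algebraic irrational. Both $e^{\mathrm i\xi}$ and $e^{\mathrm i\alpha\xi}=e^{2\mathrm i\theta}$ are algebraic, so $\alpha$ is transcendental. ∎

## III. Preliminary bounds for dominant systems

For $V\subseteq[n]$, the *$V$-system* is the irreducible chain on $\mathbb Z_+^V$ in which users outside $V$ contend as if always backlogged [4]. For a state $\mathbf q$, let $E=\{i\in V:q_i=0\}$. User $i$ succeeds with probability
$$s_i(\mathbf p,E)=1_{i\notin E}\;p_i\prod_{j\notin E\cup\{i\}}(1-p_j).$$
Write $Lf(\mathbf q)$ for the expected one-step change of $f$ under $(\mathbf x,\mathbf p)$, and $L_V^*f$ for the same quantity under $(\boldsymbol\mu,\mathbf p^*)$. We call $(\mathbf x,\mathbf p)$ *$\delta$-close* if $\|\mathbf x-\boldsymbol\mu\|\le\delta$ and $\|\mathbf p-\mathbf p^*\|\le\delta$. For such parameters and a stationary law $\nu$, we use three elementary facts.

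* **(F1)** The increment $\mathbf z$ satisfies $\mathbf z\ge-\mathbf 1$ and has finite moments. Its law $P$ depends on the state only through $E$. If $P^*$ is this law under $(\boldsymbol\mu,\mathbf p^*)$, then $\sum_{\mathbf z}(1+\|\mathbf z\|^2)|P(\mathbf z)-P^*(\mathbf z)|\le C\delta$.
* **(F2)** $\nu(Lf)=0$ for Lipschitz $f$, by truncation and dominated convergence. In particular $\nu(s_i)=x_i$ for $i\in V$.
* **(F3)** For $S\subseteq V$ and fixed $\mathbf u,\mathbf u'\in\mathbb Z_+^S$, we have $\nu(\mathbf q_S=\mathbf u)\le C\nu(\mathbf q_S=\mathbf u')$. Indeed, a fixed sequence of arrivals and lone transmissions takes $\mathbf u$ to $\mathbf u'$, whatever the other queues contain.

Under $(\boldsymbol\mu,\mathbf p^*)$ the mean increment is $\mathbf b(E)=\boldsymbol\mu-\mathbf s(\mathbf p^*,E)$, restricted to the coordinates in use. Thus $\mathbf b(\emptyset)=\mathbf 0$, and
$$\mathbf R_j\equiv\mathbf b(\{j\})=\mu_j(\mathbf e_j/w_j-\mathbf r).$$
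Write $p^*(E)=\sum_{j\in E}p_j^*$. For $E\subseteq V\subsetneq[n]$ we have
$$\mathbf b(E)\ge\sum_{j\in E}\frac{w_j\,\mathbf R_j}{1-p^*(E)},\qquad \sum_{i\in V}w_i(\mathbf R_j)_i=\mu_j(1-p^*(V))>0\quad(j\in V). \tag{3}$$
The second relation is a direct sum. The first is an equality in coordinates belonging to $E$, and in the other coordinates it reduces to $\prod_{j\in E}w_j\ge1-p^*(E)$.

The next lemma is a form of the dominant-system argument of [4], [5].

**Lemma 2.** *(a) If $\nu(\mathbf w\cdot\mathbf s)>\mathbf w\cdot\mathbf x$ for every stationary law of every $V$-system with $V\ne[n]$, then $\mathbf p\in\mathcal P_A(\mathbf x)$.*

*(b) If some such law has $\nu(s_l)<x_l$ for all $l\notin V$, then $\mathbf p\notin\mathcal P_A(\mathbf x)$.*

*Proof.* (a) The full chain extends to a Feller chain on the compact space $(\mathbb Z_+\cup\{\infty\})^n$, on which $\mathbf s$ is continuous. Start it empty, and let $\bar\nu$ be a limit point of its time-averaged laws. Then $\bar\nu$ is invariant. Departures cannot exceed arrivals, so $\bar\nu(\mathbf s)\le\mathbf x$. The set of finite coordinates never changes, so $\bar\nu$ is a mixture of stationary laws of $V$-systems. By the hypothesis, $V=[n]$ must have positive weight. Hence the full chain is positive recurrent.

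(b) In the $V$-system, cumulative arrivals minus successes tend to $+\infty$ almost surely for each $l\notin V$. So for some $K$, with positive probability all these differences stay above $-K$ forever. On that event, the full chain started with $K$ packets at each such user follows the $V$-system, and those queues diverge. ∎

**Lemma 3.** *Let $(\mathbf x,\mathbf p)$ be $\delta$-close, let $V\ne[n]$, and let $\nu$ be stationary for the $V$-system. Put $D=\nu(|E|\ge2)$. Then, uniformly in $i\in V$ and $t\in\mathbb Z_+$,*
$$\nu(q_i=t)\le C\delta, \tag{4}$$
*and*
$$cD-C\delta^2\ \le\ \rho-\nu(\mathbf w\cdot\mathbf s)\ \le\ CD+C\delta^2 . \tag{5}$$

*Proof.* By (3) and (F1), $L(\sum_{i\in V}w_iq_i)\ge c1_{E\ne\emptyset}-C\delta$. Hence $\nu(E\ne\emptyset)\le C\delta$ by (F2), which covers $t=0$. For $t\ge1$, convexity and $\mathbf b(\emptyset)=\mathbf 0$ give
$$L(q_i-t)^+\ge c1_{q_i=t}-C1_{E\ne\emptyset}-C\delta .$$
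This proves (4).

Let $G(\mathbf p,E)=\mathbf w\cdot\mathbf s(\mathbf p,E)$. Then
$$G(\mathbf p^*,E)=\rho\,\frac{1-p^*(E)}{\prod_{j\in E}w_j},$$
which equals $\rho$ for $|E|\le1$ and is strictly smaller for $|E|\ge2$. Moreover
$$\frac{\partial G}{\partial p_j}(\mathbf p^*,\emptyset)=\rho-\sum_{i\ne j}\frac{\rho p_i^*}{w_j}=0 .$$
This expresses the tangency of $\mathbf w\cdot\mathbf x=\rho$ to $\Lambda$ found by Post [12]. Thus $G(\mathbf p,E)-G(\mathbf p^*,E)$ is $O(\delta^2)$ for $E=\emptyset$ and $O(\delta)$ otherwise. Averaging, and using $\nu(E\ne\emptyset)\le C\delta$, gives (5). ∎

Since $\mathbf w\cdot\boldsymbol\mu=\rho$, stability depends on how $\epsilon$ compares with $D+\delta^2$. Independent queues would have $D=O(\delta^2)$ by (4), allowing $\delta$ of order $\sqrt\epsilon$.

Both lemmas also hold for $n=2$, where $D=0$ and so $\Delta\ge c\sqrt\epsilon$. This order is sharp for $n=2$. Multiplying both odds $r_i$ by $t$ multiplies both saturated rates by $t/(t+(t-1)^2p_1^*p_2^*)$, and Lemma 2(b) applies with $V=\emptyset$ when $t-1$ is a large multiple of $\sqrt\epsilon$.

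## IV. Inner and outer bounds from test functions

A *group* is a set $S\subset[n]$ with $2\le|S|\le n-1$. For $\mathbf q\in\mathbb Z_+^S$ put $\langle\mathbf q\rangle=1+\sum_{i\in S}q_i$. By *homogeneous* we mean smooth and positively homogeneous on $\mathbb R_+^S\setminus\{\mathbf 0\}$. Such functions are given the value $0$ at the origin.

An *upper function of degree $\beta\in(0,1)$* for $S$ is a function $f$ on $\mathbb Z_+^S$ such that:

* **(U1)** $|f(\mathbf q+\mathbf z)-f(\mathbf q)|\le C\|\mathbf z\|\langle\mathbf q\rangle^{\beta-1}$ whenever $\mathbf z\ge-\mathbf 1$ and $\mathbf q+\mathbf z\in\mathbb Z_+^S$;
* **(U2)** $L_S^*f\ge0$ everywhere, with strict inequality somewhere;
* **(U3)** if $|S|\ge3$, then $L_S^*f\ge c\langle\mathbf q\rangle^{\beta-1}$ wherever $E\ne\emptyset$.

A *lower function of degree $a\in(0,1)$* for $S$ is a sum $g=g_0+g_1$ of homogeneous functions of degrees $a$ and $a-1$ with two properties. All partial derivatives of $g_0$ are positive, and $L_S^*g\le0$ at all but finitely many states with $|E|\le1$.

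The names refer to the bounds on $D$ that these functions provide.

**Proposition 3.** *If every group has an upper function of degree $\beta$, then $D\le C\delta^{2-\beta}$ in Lemma 3, and $\Delta(\epsilon)\ge c\,\epsilon^{1/(2-\beta)}$.*

*Proof.* For groups $S\subseteq V$, view $f_S$ and $\lambda_S=L_S^*f_S\ge0$ as functions on $\mathbb Z_+^V$. If $E\subseteq S$, then $L_V^*f_S=\lambda_S$. Otherwise pick $l\in E\setminus S$. By (U1) and (U3),
$$|L_V^*f_S-\lambda_S|\le C\langle\mathbf q_S\rangle^{\beta-1}=C\langle\mathbf q_{S\cup\{l\}}\rangle^{\beta-1}\le C_0\lambda_{S\cup\{l\}}$$
for some $C_0\ge1$. In both cases,
$$L_V^*f_S\ge\lambda_S-C_0\sum_{l\in V\setminus S}\lambda_{S\cup\{l\}} .$$
Therefore $F=\sum_S(2nC_0)^{|S|}f_S$ satisfies $L_V^*F\ge\frac12\sum_S\lambda_S$. By (F1), (F2) and (U1),
$$\sum_S\nu(\lambda_S)\le C\delta\sum_{i\in V}\nu\big((1+q_i)^{\beta-1}\big).$$
By (4), each expectation on the right is at most
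$$C\delta\sum_{t\le1/\delta}(1+t)^{\beta-1}+\delta^{1-\beta}\le C\delta^{1-\beta}.$$
For each pair $S$, (U2) and (F3) now give $\nu(\mathbf q_S=\mathbf 0)\le C\delta^{2-\beta}$. Summing over pairs bounds $D$.

Finally take $\mathbf x=(1-\epsilon)\boldsymbol\mu$ and $\delta=\eta\,\epsilon^{1/(2-\beta)}$, with $\eta$ small and fixed. For small $\epsilon$, the pair $(\mathbf x,\mathbf p)$ is $\delta$-close for every $\mathbf p\in\mathcal B(\mathbf p^*,\delta)$. By (5),
$$\nu(\mathbf w\cdot\mathbf s)\ge\rho-C\eta^{2-\beta}\epsilon>(1-\epsilon)\rho=\mathbf w\cdot\mathbf x ,$$
and Lemma 2(a) applies. ∎

**Proposition 4.** *If some group $S$ has a lower function of degree $a$, then $\Delta(\epsilon)\le C\epsilon^{1/(2-a)}$.*

*Proof.* Let $\epsilon\le\delta$ and $\mathbf x=(1-\epsilon)\boldsymbol\mu$. Set $p_i=p_i^*+\delta p_i^*w_i$ for $i\in S$, and $p_l=p_l^*$ for $l\notin S$. These parameters are $\delta$-close. For $i\in S$, the derivative of $\log s_i(\mathbf p,\emptyset)$ at $\delta=0$ is $1-p^*(S)>0$. Hence
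$$x_i-s_i(\mathbf p,\emptyset)\le-c\delta,\qquad i\in S. \tag{6}$$

Work in the $S$-system. Since $s_i(\mathbf p,E)\ge s_i(\mathbf p,\emptyset)$ for $i\notin E$, we have $L\|\mathbf q\|^2\le C-c\delta\langle\mathbf q\rangle$. Foster's criterion gives a stationary law $\nu$. Averaging the same inequality over time gives $\nu(\langle\mathbf q\rangle)\le C/\delta$.

Let $g$ be the lower function. When $E=\emptyset$, Taylor's formula and (F1) give
$$Lg-L_S^*g=(\mathbf x-\mathbf s(\mathbf p,\emptyset))\cdot\nabla g_0+O(\delta\langle\mathbf q\rangle^{a-2}).$$
By (6), this is at most $-c\delta\langle\mathbf q\rangle^{a-1}$ outside a finite set independent of $\delta$. In all states, $|Lg|\le C$ and $|Lg-L_S^*g|\le C\delta$. Thus, for a fixed finite set $K$,
$$Lg\le-c\delta\langle\mathbf q\rangle^{a-1}+C\delta1_{E\ne\emptyset}+C1_{|E|\ge2}+C1_{\mathbf q\in K}.$$
Integrate against $\nu$. Jensen's inequality gives $\nu(\langle\mathbf q\rangle^{a-1})\ge c\delta^{1-a}$, and (F3) gives $\nu(K)\le C\nu(\mathbf q=\mathbf 0)\le CD$. With (F2) and (4) we obtain $CD\ge c\delta^{2-a}-C\delta^2$. By (5), since $a>0$,
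$$\nu(\mathbf w\cdot\mathbf s)\le\rho-c\delta^{2-a}.$$

Choose $\delta=C_1\epsilon^{1/(2-a)}$ with $C_1$ large, so that the right side is below $\mathbf w\cdot\mathbf x$. As $\nu(s_i)=x_i$ on $S$, some $l\notin S$ has $\nu(s_l)<x_l$. But for $l\notin S$ the ratio
$$\frac{s_l}{x_l}=\frac{\prod_{j\notin E}(1-p_j)}{(1-\epsilon)\rho}$$
does not depend on $l$. So the inequality holds for all $l\notin S$, and Lemma 2(b) gives $\mathbf p\notin\mathcal P_A(\mathbf x)$. ∎

## V. Construction of the test functions

Fix a group $S$. Under $(\boldsymbol\mu,\mathbf p^*)$ and for $E=\emptyset$, the increment has covariance $\Sigma_{ii}=\sigma_i^2$ and $\Sigma_{ij}=-\mu_i\mu_j$. This matrix is positive definite, because the arrivals are independent with positive variances. Let $\mathcal L=\sum_{i,j\in S}\Sigma_{ij}\partial_i\partial_j$. For homogeneous $\Phi$ of degree $a<1$ and large $\mathbf q$, Taylor's formula gives
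$$L_S^*\Phi=\begin{cases}\frac12\mathcal L\Phi+O(\|\mathbf q\|^{a-3}),&E=\emptyset,\\[2pt] \mathbf b(E)\cdot\nabla\Phi+O(\|\mathbf q\|^{a-2}),&E\ne\emptyset.\end{cases} \tag{7}$$
The remainders are uniform even for unbounded arrivals, since $\mathbf z\ge-\mathbf 1$ keeps the segment from $\mathbf q$ to $\mathbf q+\mathbf z$ at distance at least $c\|\mathbf q\|$ from the origin.

We begin with pairs, by correcting the harmonic function of [8].

**Lemma 4.** *The pair $\{i,j\}$ has a lower function of degree $\alpha_{ij}$, and an upper function of every degree in $[\alpha_{ij},1)$.*

*Proof.* Put $a=\alpha_{ij}$ and
$$\zeta(\mathbf y)=y_i/\sigma_i+e^{\mathrm i\xi}y_j/\sigma_j=|\zeta|e^{\mathrm i\phi},\qquad0\le\phi\le\xi .$$
An interior increment has $\mathbb E\,\zeta(\mathbf z)^2=1-2e^{\mathrm i\xi}\cos\xi+e^{2\mathrm i\xi}=0$. Hence $\mathcal L$ is a positive multiple of the Laplacian in $\zeta$, and
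$$h=|\zeta|^a\cos(a\phi-\theta_j)$$
satisfies $\mathcal Lh=0$. Since $a\phi-\theta_j\in[-\theta_j,\theta_i]$, we have $h\asymp|\zeta|^a$. In the $\zeta$-plane the gradient of $h$ has argument $\theta_j+(1-a)\phi\in(0,\xi)$, so $\partial_ih$ and $\partial_jh$ are positive.

The vector $\zeta(\mathbf R_j)$ is a positive multiple of $e^{\mathrm i\xi}-k_j$, which has argument $\pi/2+\theta_j$. Therefore
$$\mathbf R_j\cdot\nabla h=c_j|\zeta|^{a-1}\sin((1-a)\phi),\qquad c_j>0 .$$
This vanishes on the face $y_j=0$, where $\phi=0$. Differentiating it shows that $h_1=(\partial_i+\partial_j)h$ has $\mathbf R_j\cdot\nabla h_1>0$ on that face. The same holds with $i$ and $j$ exchanged, since $h=|\zeta|^a\cos(a(\xi-\phi)-\theta_i)$.

Let $u=|\zeta|^{a-1}+Mh_1$, which is homogeneous of degree $a-1$. Then $\mathcal Lu$ is a positive multiple of $|\zeta|^{a-3}$. For large $M$, we also have $\mathbf R_l\cdot\nabla u>0$ on the face $y_l=0$, for $l=i,j$. By (7), for a large constant $B$,
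$$L_S^*(h-Bu)<0<L_S^*(h+Bu)$$
outside a finite set. So $h-Bu$ is a lower function.

Let $B'$ exceed the values of $h+Bu$ on that finite set, and put $f=\max(h+Bu,B')$. Where $h+Bu\ge B'$, we have $L_S^*f\ge L_S^*(h+Bu)>0$. Elsewhere $f$ is at its minimum, so $L_S^*f\ge0$. This gives (U2), and (U1) follows from homogeneity. ∎

For larger groups we use the following criterion.

**Lemma 5.** *Let $N>0$ be homogeneous of degree one, and let $\beta\in(0,1)$. Suppose that throughout $\mathbb R_+^S\setminus\{\mathbf 0\}$,*
$$\nabla N\ge\mathbf 0,\qquad\mathbf R_j\cdot\nabla N\ge0\quad(j\in S),\qquad\mathcal LN^\beta>0 .$$
*Then $S$ has an upper function of degree $\beta$. This conclusion persists under small changes of $(\mathbf p^*,\beta)$.*

*Proof.* Let $\Phi=N^\beta+\eta(\mathbf w\cdot\mathbf y)^\beta$ with $\eta>0$ small. By (3), we have $\nabla\Phi>\mathbf 0$, $\mathbf R_j\cdot\nabla\Phi>0$ and $\mathcal L\Phi>0$. These are strict inequalities on the compact set $\sum y_i=1$, so they persist under small changes of $(\mathbf p^*,\beta)$. By (3) again, $\mathbf b(E)\cdot\nabla\Phi>0$ for every non-empty $E\subseteq S$.

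Take $f(\mathbf q)=\Phi(\mathbf q+M\mathbf 1)$ and expand as in (7) about $\mathbf q+M\mathbf 1$. For large $M$ the leading term is at least twice the remainder in every state. This gives (U2) and (U3), and (U1) follows from homogeneity. ∎

Our first choice of $N$ is quadratic, as in [11]. The matrix with columns $\mathbf R_j$, $j\in S$, is $\rho(\operatorname{diag}(r_j/w_j)-\mathbf r\mathbf r^{\mathsf T})$. Its inverse is
$$A=\frac1\rho\Big(\operatorname{diag}(w_j/r_j)+\frac{\mathbf w\mathbf w^{\mathsf T}}{1-p^*(S)}\Big), \tag{8}$$
which is positive definite with positive entries. For $N=(\mathbf y^{\mathsf T}A\mathbf y)^{1/2}$ we have $\nabla N>\mathbf 0$, $\mathbf R_j\cdot\nabla N=y_j/N$, and
$$\mathcal LN^\beta=\beta N^{\beta-2}\Big[\operatorname{tr}(A\Sigma)-(2-\beta)\frac{\mathbf y^{\mathsf T}A\Sigma A\mathbf y}{\mathbf y^{\mathsf T}A\mathbf y}\Big]. \tag{9}$$
Thus Lemma 5 applies whenever
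$$2-\beta<d_S\equiv\operatorname{tr}(A\Sigma)/\lambda_{\max}(A\Sigma). \tag{10}$$
All eigenvalues of $A\Sigma$ are positive, so $d_S>1$.

The next lemma shows that at the uniform control no larger group requires a higher degree than a pair does.

**Lemma 6.** *Let $n\ge4$ and $\mathbf p^*=\mathbf 1/n$. Every group with $|S|\ge3$ satisfies the hypothesis of Lemma 5 with $\beta=\alpha$.*

*Proof.* Up to positive factors, which do not affect the required signs, $\mathbf R_j=\mathbf e_j-\mathbf 1/n$ and $\Sigma=I-\gamma\mathbf 1\mathbf 1^{\mathsf T}$. Put $k=|S|$ and $\kappa=1-n\gamma$. From $1/e<nm\le27/64$ and $m\le27/256$ we get $0.77\le\kappa\le0.83$.

For $n\ge5$, (2) and $\arctan t\ge t-t^3/3$ give
$$\alpha\ge\frac4\pi\arctan\frac{\kappa}{n-1}\ge\frac{1.25\,\kappa}{n-1}. \tag{11}$$
For $n=4$ we have $\gamma\ge1/20$, so $\kappa\le0.8$ and $\xi\le\arccos(1/19)<1.519$. By concavity, $\theta\ge\frac{\kappa}{0.8}\arctan\frac{0.8}{3\sqrt{0.9}}>0.342\,\kappa$. Hence
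$$\alpha\ge0.45\,\kappa\qquad(n=4). \tag{12}$$

*Case $3\le k\le n-2$.* Up to scale, $A\Sigma$ has the eigenvalue $1$ with multiplicity $k-1$, and the eigenvalue $(1-k\gamma)/(1-k/n)\in[1,n/(n-k)]$. Therefore
$$d_S\ge1+(k-1)(n-k)/n\ge3-6/n .$$
This is at least $2$ for $n\ge6$. For $n=5$ it equals $1.8$, while $\alpha>0.24$ by (11). So (10) holds with $\beta=\alpha$.

*Case $k=n-1$.* Let $T=\sum_iy_i$, and take $N=H^{1/3}$ with
$$H=2T^3+3T\sum_iy_i^2+\sum_iy_i^3 .$$
By homogeneity it suffices to work at $T=1$. Write $U_t=\sum_iy_i^t$ and $U=U_2\in[1/k,1]$. Then $H=2+3U+U_3$, and
$$\partial_iH=3(2+U+2y_i+y_i^2),\qquad\partial_i\partial_jH=6\big(2+y_i+y_j+1_{i=j}(1+y_i)\big).$$
It follows that $\sum_i\partial_iH=3n(2+U)$, so $\mathbf R_j\cdot\nabla H=3(2y_j+y_j^2)\ge0$. Further,
$$\mathcal LH=6\big(k+2+(2k+1)\kappa\big),\qquad\nabla H^{\mathsf T}\Sigma\nabla H=9W,$$
where
$$W=n\kappa(2+U)^2+(2+U)H+X,\qquad X=2(U_3-U^2)+U_4-UU_3 .$$
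The remaining condition $\mathcal LH^{\alpha/3}>0$ is thus equivalent to
$$(3-\alpha)\,W/H<2\big(k+2+(2k+1)\kappa\big). \tag{13}$$

To bound $W/H$, let $z=\sqrt U\le1$. Since each $y_i\le z$, we have $U_3\le z^3$ and $U_4\le zU_3$. Hence
$$X\le z^2(1-z)\cdot z(2+z)\le\frac4{27}\cdot\frac35(2+3z^2)\le\frac4{45}H .$$
Cauchy–Schwarz gives $U_3\ge U^2$, so $H\ge(1+U)(2+U)$. Consequently
$$\frac WH\le n\kappa\,\frac{2+U}{1+U}+2+U+\frac4{45}.$$
The right side is convex in $U$. Its value at $1/k$ exceeds its value at $1$ by $(n-2)(\kappa/2-1/k)>0$. Therefore
$$W/H\le\Psi\equiv2+\frac1k+\frac4{45}+(2k+1)\kappa ,$$
and (13) follows once we show
$$(1-\alpha)\Psi<2k-\frac2k-\frac8{45}. \tag{14}$$

For $k=3$, (12) reduces (14) to $(1-0.45\kappa)(109+315\kappa)<232$. The left side increases for $\kappa\le0.8$, and equals $231.04$ at $\kappa=0.8$.

For $k\ge4$, (11) bounds the left side of (14) by $(1-1.25\kappa/k)(2.34+(2k+1)\kappa)$. This increases for $\kappa\le0.83$, so it is at most $1.66k+1.448-3.288/k$. The right side of (14) exceeds that bound by at least $0.34k+1.288/k-1.626$, which is positive for $k\ge4$. ∎

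*Proof of Proposition 1.* (i) Apply Proposition 4 and Lemma 4 to a pair with $\alpha_{ij}=\alpha$. This gives the upper bound. Next choose $\beta\in[\alpha,1)$ satisfying (10) for all groups with $|S|\ge3$. Lemmas 4 and 5 and Proposition 3 give the lower bound.

(ii) For $n=3$ every group is a pair, so Proposition 3 applies with $\beta=\alpha$. For $n\ge4$ it applies with $\beta=\alpha$ near $\mathbf 1/n$, by Lemmas 4–6 and the continuity of $\alpha$ in $\mathbf p^*$.

(iii) Let $S=[n-1]$, and let $\mathbf p^*$ tend to the stated point. On $S$, the vector $\mathbf w$ has a positive limit $\bar{\mathbf w}$, and $\Sigma$ has a positive definite limit $\bar\Sigma$. By (8), $\rho p_n^*A\to\bar{\mathbf w}\bar{\mathbf w}^{\mathsf T}$. So the bracket in (9), taken with $\beta=a$ and multiplied by $\rho p_n^*$, tends to $(a-1)\bar{\mathbf w}^{\mathsf T}\bar\Sigma\bar{\mathbf w}<0$, uniformly on the simplex.

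Fix $\mathbf p^*$ close enough that the quadratic $N$ has $\mathcal LN^a<0$. For small $\eta>0$, the function $g=N^a-\eta(\mathbf w\cdot\mathbf y)^a$ has $\nabla g>\mathbf 0$ and $\mathcal Lg<0$. By (3) it also has $\mathbf R_j\cdot\nabla g<0$ on each face $y_j=0$. By (7) it is a lower function of degree $a$, and Proposition 4 applies.

It remains to bound $\alpha$. For $i,j<n$, the number $\alpha_{ij}$ tends to the value (2) for $n-1\ge3$ users, which is below $1$. For a pair $\{i,n\}$ we have $\sigma_n^2\sim2\mu_n\to0$. Hence $\cos\xi$, $k_i$ and $k_n$ all tend to $0$, and so does $\alpha_{in}$. ∎

## VI. Conclusion

For three or more users with independent Bernoulli, Poisson or geometric arrivals, Aloha tolerates control errors polynomially larger than the convex set $\mathcal P(\mathbf x)$ indicates, and polynomially smaller than independence suggests. We have found the exact order for three users, and near the uniform control for any larger number of users. The exact order at general controls remains open for $n\ge4$, where Proposition 1(iii) shows that pairs alone cannot determine it. It would also be useful to know whether a ball centered away from $\mathbf p^*$ can be of larger order, and how the volume of $\mathcal P_A((1-\epsilon)\boldsymbol\mu)$ scales.
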